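# PBHT: Pruned Boosting of Histogram Transforms Is Spatially Adaptive at Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *Pruned Boosting of Histogram Transforms* (PBHT) for density estimation. This is gradient boosting of random histograms with a small learning rate, in which statistically insignificant cells are dropped from each base learner. We prove that its error never increases with further rounds, and we prove an oracle inequality for its iterates. Three adaptivity results follow.

- With i.i.d. random cubes, PBHT attains the rate $(\log n/n)^{2s/(2s+d)}$ on Besov balls $B^s_p$, for all $p\ge1$ and all $s>d(1/p-1/2)_+$ at once.
- With the cubes ordered from coarse to fine, it comes within a factor $n^{o(1)}$ of the ideal wavelet risk at every bounded density on the unit cube.
- With rotated and stretched boxes in dimension $d\ge3$, it attains, up to logarithms, the minimax rate $n^{-2/(d+1)}$ for densities that jump across a curved surface.

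In contrast, every average of data-independent histograms has risk at least of order $n^{-4/5}$ at every smooth density, even if its partitions are designed for that density.

## 1. Introduction

A density is often smooth in most places and irregular in a few. A good estimator should exploit high-order smoothness where it is present and resolve peaks and jumps where it is not. Wavelet thresholding does both (Donoho & Johnstone, 1994; Donoho et al., 1996). A histogram with one bin width does neither.

Boosting is often credited with repairing both defects. Cui et al. (2021) introduced the Gradient Boosting Histogram Transform (GBHT), which boosts histograms on randomly rotated, stretched and translated grids. They name local adaptivity and added smoothness as its two advantages. Their theorems, however, concern an empirical risk minimizer rather than the boosting iterates, and cover only global Hölder smoothness up to order two. In that range, simply averaging the histograms is already nearly optimal (Hang, 2019). It thus remained open whether boosting has both advantages, and whether they exceed what averaging can provide.

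We show that it has both, for a boosting algorithm built on the same kind of base learners. Each round draws a random histogram transform, fits the current residual by a constant on each cell, discards the cells whose residual is at the noise level, and takes a small step. The algorithm differs from GBHT in using the quadratic loss, signed steps and pruning. It uses no wavelets, kernels or polynomials. Our contributions are as follows.

- We prove an oracle inequality for the iterates under arbitrary laws of the partitions. It bounds their error by the sparsity of the coefficients that *noiseless* boosting would produce (Theorem 1).
- We show that one algorithm, with i.i.d. base learners and no early stopping, is minimax up to a logarithm over Besov balls of every order. This includes the spatially inhomogeneous balls with $p<2$ (Theorem 2).
- We show that boosting nearly matches the ideal wavelet oracle density by density (Theorem 3), and that rotation and stretching take it beyond that oracle on curved jumps (Theorem 4).
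- We separate boosting from all parallel ensembles of data-independent histograms, at every smooth density (Theorem 5).

## 2. Related Works

**Density Estimation.** The ideal risk is due to Donoho & Johnstone (1994), and the Besov theory for densities to Donoho et al. (1996). Averaging over shifted grids goes back in that literature to Coifman & Donoho (1995). Parabolic scaling for curved edges is the idea behind curvelets (Candès & Donoho, 2004). The rates we reach are thus classical benchmarks. What is new is that boosting piecewise constant learners reaches them.

Optimal trees are spatially adaptive for smoothness at most one (Donoho, 1997; Xu et al., 2026). Luo et al. (2026) prove oracle inequalities for a single thresholded tree and note that these do not by themselves cover boosting. Averages over random partitions reach order two (Arlot & Genuer, 2014; Hang, 2019; Mourtada et al., 2020). Cattaneo et al. (2023) reach any prescribed Hölder order through an explicit linear debiasing of forests.

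**Boosting.** Rosset & Segal (2003) boost densities with the log-likelihood, and Klemelä (2007) studies stagewise minimization of the quadratic loss. That boosting raises the order of a linear smoother is known from Bühlmann & Yu (2003); see Di Marzio & Taylor (2004) for densities. Shrinkage (Friedman, 2001) and pruning by a minimal gain (Chen & Guestrin, 2016; see also Dekel et al., 2018) are standard in practice. Dombry & Duchamps (2022) study the population dynamics at a vanishing learning rate. Barron et al. (2008) prove $\ell_1$-type oracle inequalities for relaxed and orthogonal greedy algorithms, with rates no faster than $n^{-1/2}$. Ki & Guntuboyina (2026) obtain the rate $n^{-2/3}$, up to logarithms, for minimizers of an XGBoost objective.

Two works are closest to ours. Hang (2021) proves local adaptivity of a boosted histogram regressor, and its superiority over parallel ensembles. That result concerns a region-by-region empirical risk minimizer and Hölder exponents at most one on nested cubes. Alquier (2008) observes that successive projections on confidence regions never increase the quadratic error, and derives Besov rates when the dictionary is an orthonormal wavelet basis. Theorem 1(i) adapts that observation. To our knowledge, spatial adaptivity at every order has not been proved before for boosting with piecewise constant learners.

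## 3. Methodology

### 3.1 Notations

The sample $x_1,\dots,x_n$ is i.i.d. from a distribution $\mathrm P$ whose density $f$ on $\mathbb R^d$ vanishes outside $\mathcal X=[0,1]^d$. The empirical measure is $\mathrm D$ and Lebesgue measure is $\mu$. Norms and smoothness refer to all of $\mathbb R^d$. A *box* is a rectangular box in any orientation, and $\phi_A:=\mu(A)^{-1/2}\mathbf 1_A$. We write $\lesssim$, $\gtrsim$, $\asymp$ for inequalities up to constants, and $c$, $C$ for positive constants that may change from line to line. Put
$$\beta^2:=\frac4n\Big(2d(d+1)\log(2n+1)+\log(8n)\Big)\asymp\frac{\log n}n ,$$
and assume that $n$ is so large that $\beta\le1$.

Fix the usual smooth radial dyadic cutoffs with $\sum_{k\ge0}\varphi_k^2=1$. Here $\varphi_0$ is supported in $\{|\xi|\le2\}$, and for $k\ge1$ the dilate $\varphi_k=\varphi_1(2^{1-k}\cdot)$ is supported in $\{2^{k-1}\le|\xi|\le2^{k+1}\}$. Let $\Delta_k$ be the Fourier multiplier with symbol $\varphi_k$. These operators appear only in the analysis.

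### 3.2 Quadratic Loss

The empirical risk of a function $F$ is $\int F^2-\frac2n\sum_iF(x_i)$, and its excess risk is $\|F-f\|_2^2$. Our estimators may take negative values. Projecting them in $L_2$ on the convex set of densities on $\mathcal X$ does not increase the error.

The bounds also control the negative log-likelihood, restricted to a set $B$ on which $f\ge c>0$. For $\tilde F=\max(F,c)$, the inequality $\log u\le u-1$ gives
$$\int_B\big(f\log(f/\tilde F)-f+\tilde F\big)\le\|F-f\|_2^2/c .$$

### 3.3 Histogram Transforms

A histogram transform is a map $H(x)=SRx+b$. Its cells are the sets on which $\lfloor H(x)\rfloor$ is constant. We draw $R$ uniformly from $SO(d)$ and $b$ uniformly from $[0,1]^d$, and set $S^{-1}=\sigma\,\mathrm{diag}(h_1,\dots,h_d)$. The factor $\sigma$ has a fixed $C^\infty$ density supported in $[1,2]$, and $R,b,\sigma$ are independent. For $j\ge0$ we use two shapes:

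- *cubic of level $j$*: $h=(2^{-j},\dots,2^{-j})$;
- *parabolic of level $j$*: $h=(2^{-j/2},\dots,2^{-j/2},2^{-j})$.

For each shape, $J$ is the largest level with $\prod_ih_i\ge\beta^2$. Cui et al. (2021) stretch before rotating. For cubes the order is immaterial, and for parabolic cells our order makes the thin direction random.

### 3.4 Pruned Boosting of Histogram Transforms (PBHT)

For a box $A$ that meets $\mathcal X$, let $\varepsilon_A:=\beta\big(\sqrt{\mathrm D(A)}+\beta\big)$. For any other box let $\varepsilon_A:=0$, since its probability is known to be zero.

> **Algorithm 1 (PBHT).**
> **Input:** the sample, a learning rate $0<\eta\le1/n$, a number of rounds $T$.
> **Initialization:** $F_0=0$.
> **For** $t=0,\dots,T-1$:
> 1. Draw a histogram transform, with partition $\pi_t$.
> 2. For $A\in\pi_t$, compute the residual $y_A=\mathrm D(A)-\int_AF_t$.
> 3. Set $U_t=\sum_{A\in\pi_t:\ |y_A|>2\varepsilon_A}\ y_A\,\mathbf 1_A/\mu(A)$.
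> 4. Update $F_{t+1}=F_t+\eta U_t$.
>
> **Output:** $F_T$.

Without the condition in step 3, $U_t$ would be the piecewise constant correction that minimizes the empirical risk. Each round changes finitely many cells, and each $\int_AF_t$ is a linear combination of volumes of intersections of two boxes. For fixed $d$, the number of arithmetic operations is therefore polynomial in $n$ and $T$.

## 4. Theoretical Results

**Assumption 1.** The density satisfies $\|f\|_\infty\le M$, where $M\ge1$ is unknown to the algorithm.

Put $\lambda:=9\beta\sqrt M$. The upper bounds in Theorems 1–4 hold on a single event $\mathcal G$ with $\mathrm P^n(\mathcal G)\ge1-1/n$, and $\mathbb E_H$ denotes expectation over the partitions. Constants may depend on $d$, $M$, the fixed auxiliary functions and the parameters of the function class. They do not depend on $n$, $\eta$ or $T$.

### 4.1 An Oracle Inequality for PBHT

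Let $\Pi_t$ be the orthogonal projection on the functions that are constant on the cells of $\pi_t$, and let $K_t:=\mathbb E_H\Pi_t$. For $g\in L_2$, the residuals of noiseless boosting with target $g$ are
$$g_0=g,\qquad g_{t+1}=(I-\eta K_t)g_t .$$
Define the *cost* of $g$ from round $t_0$ on by
$$\mathcal C_{t_0}(g):=\eta\sum_{t=t_0}^{T-1}\mathbb E_H\sum_{A\in\pi_t}\min\big\{\lambda|\langle g_t,\phi_A\rangle|,\ \lambda^2\big\},\qquad\mathcal C:=\mathcal C_0 .$$
The cost is subadditive in $g$.

**Theorem 1.** *On $\mathcal G$ the following hold.*

*(i) For every sequence of partitions into boxes, even one chosen from the data, $\|F_t-f\|_2$ is nonincreasing in $t$.*

*(ii) Let the partitions be independent of each other and of the data, and consist of boxes of volume at least $\beta^2$. Then for every $g\in L_2$,*
$$\mathbb E_H\|F_T-f\|_2^2\le2\|f-g\|_2^2+2\|g_T\|_2^2+4\,\mathcal C(g)+8\eta\big(\|f\|_2^2+\|g\|_2^2\big).$$

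By (i), every upper bound below survives any number of additional rounds, including rounds with greedily chosen boxes.

To interpret (ii), note that
$$\|g\|_2^2-\|g_T\|_2^2\asymp\eta\sum_{t<T}\mathbb E_H\sum_{A\in\pi_t}\langle g_t,\phi_A\rangle^2 .$$
The numbers $\langle g_t,\phi_A\rangle$ thus behave like the coefficients of $g$ in a frame, and PBHT is accurate when they are sparse. They are not local averages of $g$, because earlier rounds have removed its low frequencies. This is how vanishing moments arise from piecewise constant learners.

### 4.2 Convergence Rates for PBHT in Besov Spaces

Let $B^s_p(L)$ be the set of $f$ with $\|\Delta_kf\|_p\le L2^{-ks}$ for all $k$. This is a ball of $B^s_{p,\infty}(\mathbb R^d)$, the largest Besov space with indices $s$ and $p$. The Hölder classes $C^{k,\alpha}$ are covered by $p=\infty$ and $s=k+\alpha$.

**Theorem 2.** *Let the transforms be i.i.d. and cubic, with level $j\in\{0,\dots,J\}$ drawn with probability proportional to $2^{-aj}$, where $a=d/2+1/4$. Then for every $p\in[1,\infty]$, every $s>d(1/p-1/2)_+$, every $f\in B^s_p(L)$ and every $T\ge n/\eta$,*
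$$\mathbb E_H\|F_T-f\|_2^2\lesssim\Big(\frac{\log n}n\Big)^{\frac{2s}{2s+d}} .$$

One may take $\eta=1/n$ and any $T\ge n^2$. The algorithm does not know $s$, $p$, $L$ or $M$, and there is no upper limit on $s$.

The minimax rate is $n^{-2s/(2s+d)}$, and the logarithm is the one paid by standard wavelet thresholding. Nonlinearity is needed here: for $d=1$, $p<2$ and $s>1/p$, every linear estimator is polynomially slower (Donoho et al., 1996). This includes kernel estimators with any deterministic bandwidth, and Algorithm 1 without pruning.

### 4.3 Ideal Spatial Adaptation of PBHT

Let $(\psi_\nu)$ be a tensor Meyer basis of $L_2(\mathbb R^d)$, consisting of Schwartz functions, with the scaling functions placed at level $0$ (Meyer, 1992). Put $\theta_\nu=\langle f,\psi_\nu\rangle$. The ideal risk of $f$ at noise level $n^{-1/2}$ is
$$\mathcal R_n(f):=\sum_\nu\min\{\theta_\nu^2,1/n\}.$$

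**Theorem 3.** *Run $\lceil\gamma/\eta\rceil$ rounds with cubic transforms of level $j$, for $j=0,1,\dots,J$ in turn. For every $q\in(0,1]$ there is $\gamma_0=\gamma_0(q,d)\ge1$ such that, for all $\gamma\ge\gamma_0$ and every $f$ satisfying Assumption 1,*
$$\mathbb E_H\|F_T-f\|_2^2\lesssim\gamma^{2d+2}\sum_\nu\min\big\{\theta_\nu^2,\ \beta^{2-q}|\theta_\nu|^q\big\}.$$
*The constant depends on $q$ but not on $\gamma$. In particular, for $\gamma=\log n$, every $\epsilon>0$ and all large $n$,*
$$\mathbb E_H\|F_T-f\|_2^2\le C_\epsilon\,n^\epsilon\,\mathcal R_n(f)$$
*uniformly over these $f$.*

No smoothness is assumed. If $\#\{\nu:|\theta_\nu|>u\}\lesssim u^{-r}$ for some $q<r<2$, then a fixed $\gamma\ge\gamma_0$ gives the rate $(\log n/n)^{1-r/2}$. For example, a density that is $C^\infty$ except for finitely many jumps in $d=1$, with bounded derivatives between them, is estimated at the rate $n^{-1+\epsilon}$.

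### 4.4 Convergence Rates for PBHT on Densities with Curved Jumps

Let $\mathcal E(L)$ be the set of densities $f=f_1+f_2\mathbf 1\{\Phi>0\}$ such that:

- $f_1$ and $f_2$ vanish outside $\mathcal X$;
- $f_1$, $f_2$ and $\Phi$ have $C^2(\mathbb R^d)$-norm at most $L$;
- $|\nabla\Phi|\ge1/L$ wherever $|\Phi|\le1/L$.

**Theorem 4.** *Let $d\ge3$. Run $\lceil2^{j(d-1)/2}/\eta\rceil$ rounds with parabolic transforms of level $j$, for $j=0,1,\dots,J$ in turn. Then for every $f\in\mathcal E(L)$,*
$$\mathbb E_H\|F_T-f\|_2^2\lesssim(\log n)^{d+2}\,n^{-\frac2{d+1}} .$$
*If $L$ is large enough, the minimax risk over $\mathcal E(L)$ is at least of order $n^{-2/(d+1)}$.*

A jump across a curved surface produces about $2^{k(d-1)}$ wavelet coefficients of size $2^{-kd/2}$ at level $k$. Its ideal wavelet risk is therefore of order $n^{-1/d}$. Rotation and stretching nearly double this exponent.

### 4.5 Lower Bound for Parallel Ensembles

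For a countable partition $\pi$ of $\mathbb R^d$ into measurable cells of finite positive volume, let $f_{\mathrm D,\pi}=\sum_{A\in\pi}\mathrm D(A)\mathbf 1_A/\mu(A)$. A *parallel ensemble* is $\bar f=\int f_{\mathrm D,\pi}\,\mathrm Q(d\pi)$, where the probability measure $\mathrm Q$ does not depend on the sample. It may depend on $n$ and on $f$.

**Theorem 5.** *Let $f\in C^1(\mathbb R^d)$ be any density vanishing outside $\mathcal X$. There is $c_f>0$ such that, for all large $n$, every parallel ensemble satisfies*
$$\mathbb E_{\mathrm P^n}\|\bar f-f\|_2^2\ge c_f\,n^{-4/5}.$$
*If all cells satisfy $\operatorname{diam}(A)^d\le\Lambda\mu(A)$, the lower bound improves to $c_{f,\Lambda}\,n^{-4/(4+d)}$.*

The second bound allows bin widths that an oracle tunes separately at every location. By conditioning, both bounds apply to finite random ensembles and to partitions learned from an independent sample.

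At *every* $C^\infty$ density vanishing outside $\mathcal X$, Theorem 2 gives the rate $n^{-1+\epsilon}$. So at each such density, boosting is polynomially better than every parallel ensemble.

## 5. Conclusion

Boosting with shrinkage and pruning gives histograms both high-order accuracy and spatial adaptivity. The law of the partitions determines the kind of sparsity it exploits: cubes behave like wavelets, and rotated parabolic boxes like curvelets.

The results have limits. They concern the quadratic loss, and do not establish these properties for the likelihood-based convex updates of GBHT. Theorems 2–4 use three different laws for the partitions. The optimal rate for curved jumps in $d=2$ is not obtained. The learning rate and thresholds were chosen for the proofs, and no experiments are reported.

# Appendix

Appendix A reduces the error of PBHT to properties of noiseless boosting and states the estimates needed. Appendix B contains the proofs.

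## A. Error Analysis

### A.1 Bounding the Sample Error Term

Write $e_t=f-F_t$. For $A\in\pi_t$ put $z_A=\langle e_t,\phi_A\rangle$ and $u_A=\langle U_t,\phi_A\rangle$. The data enter the upper bounds only through the following lemma.

**Lemma 1.** *There is an event $\mathcal G$ with $\mathrm P^n(\mathcal G)\ge1-1/n$ on which the following hold in every round and for every box $A\in\pi_t$:*

- *$|u_A-z_A|\le|z_A|$;*
- *$|u_A-z_A|\le\lambda$ if $\mu(A)\ge\beta^2$;*
- *$u_A=z_A$ if $A$ does not meet $\mathcal X$.*

The next lemma compares PBHT with noiseless boosting. Let $N_t$ be the number of cells of $\pi_t$ that meet $\mathcal X$.

**Lemma 2.** *In the setting of Theorem 1(ii), let $\delta_t=e_t-g_t$. On $\mathcal G$, for every $t'\le T$,*
$$\mathbb E_H\|\delta_{t'}\|_2^2\le\|f-g\|_2^2+4\eta\big(\|f\|_2^2+\|g\|_2^2\big)+\eta\sum_{t<t'}\mathbb E_HZ_t ,$$
*where $Z_t$ is the smallest of the three numbers*
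$$2\sum_{A\in\pi_t}\min\{\lambda|\langle g_t,\phi_A\rangle|,\lambda^2\},\qquad\lambda^2N_t,\qquad2\lambda\sqrt{N_t}\,\|\delta_t\|_2 .\tag{1}$$

### A.2 Noiseless Boosting in the Frequency Domain

For a transform from Section 3.3, let $Q$ be its cell translated to be centered at the origin, and let $\chi=\mathbf 1_Q/\mu(Q)$. Given $R$ and $\sigma$, the cell centers form a uniformly shifted lattice of intensity $1/\mu(Q)$. For $0<q\le1$ we have $\min\{\lambda|x|,\lambda^2\}\le\lambda^{2-q}|x|^q$, so that
$$\mathbb E_b\sum_A\min\{\lambda|\langle u,\phi_A\rangle|,\lambda^2\}\le\big(\lambda\,\mu(Q)^{-1/2}\big)^{2-q}\int|\chi*u|^q .\tag{2}$$

Similarly $\mathbb E_b\Pi u=\chi*\chi*u$. Hence the mean projection at level $j$ is the Fourier multiplier with symbol $\kappa_j=\mathbb E\,\widehat\chi^{\,2}\in[0,1]$. Let $j_t$ be the level used in round $t$, random or not. Then
$$\widehat{g_t}=m_t\,\widehat g,\qquad m_t:=\prod_{t'<t}\big(1-\eta\,\mathbb E\kappa_{j_{t'}}\big).$$
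With $h$ the side lengths of level $j$, put
$$\rho_j(\xi):=\prod_{i=1}^d(1+h_i|\xi|)^{-1},\qquad\Gamma_t:=\eta\sum_{t'<t}\mathbb E\kappa_{j_{t'}},\qquad\overline\Gamma_t:=\eta\sum_{t'<t}\mathbb E\rho_{j_{t'}} .$$

**Lemma 3.** *For both shapes, $\kappa_j(\xi)\gtrsim\rho_j(\xi)$ whenever $|\xi|\le2^{j+1}$. Moreover $0\le m_t\le e^{-\Gamma_t}$, and for every multi-index $\alpha$,*
$$(1+|\xi|)^{|\alpha|}|\partial^\alpha m_t(\xi)|\le C_\alpha\big(1+\overline\Gamma_t(\xi)\big)^{|\alpha|}e^{-\Gamma_t(\xi)} .$$

All three random ingredients are used here. Translation makes the mean projection a convolution, rotation makes its symbol radial, and the random stretch $\sigma$ makes the symbol smooth on a logarithmic scale.

### A.3 Bounding the Cost for Cubic Transforms

**Proposition 1.** *Use the transforms of Theorem 2, and let $k\le J$ and $v\in L_1\cap L_2$. Then $m_t\le\exp(-c\eta t2^{-ak})$ on the support of $\varphi_k$, and*
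$$\mathcal C_{t_0}(\Delta_kv)\lesssim\beta\,2^{kd/2}\exp(-c\eta t_02^{-ak})\,\|v\|_1 .$$

**Proposition 2.** *Use the transforms of Theorem 3 with $\gamma\ge\gamma_0(q,d)$. For every basis function $\psi_\nu$ of level $k$ and every $\theta\in\mathbb R$,*
$$\mathcal C(\theta\psi_\nu)\lesssim\gamma^{2d+2}\beta^{2-q}|\theta|^q .$$
*Moreover, $m_T\lesssim2^{-(J-k)d/2}$ on the support of $\widehat{\psi_\nu}$.*

### A.4 Bounding the Cost for Parabolic Transforms

We use the second dyadic decomposition of Fefferman and of Seeger, Sogge and Stein (Stein, 1993, Chapter IX, §4). For $k\ge1$ and a unit vector $\omega$, call $W$ a *$(k,\omega)$-packet* if $\widehat W$ is supported in
$$\big\{\xi:\ 2^{k-1}\le|\xi|\le2^{k+1},\ \big|\xi/|\xi|-\omega\big|\le2\cdot2^{-k/2}\big\}$$
and $|\partial_\omega^i\partial_\perp^\alpha\widehat W|\le C_{i,\alpha}2^{-ki-k|\alpha|/2}$ for all $i,\alpha$. Here $\partial_\perp$ denotes derivatives orthogonal to $\omega$. After rescaling, $\widehat W$ is a bump function with uniformly bounded support and derivatives, so $\|W\|_1\lesssim1$.

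The decomposition provides $2^{-k/2}$-separated sets $\Omega_k$ of unit vectors and operators $\Delta_{k,\omega}$, each a convolution with a $(k,\omega)$-packet, such that
$$\Delta_k^2=\sum_{\omega\in\Omega_k}\Delta_{k,\omega}^2 .$$
For $k=0$ we use the single operator $\Delta_0$. Put $\|u\|_{(k)}:=\sum_\omega\|\Delta_{k,\omega}u\|_1$.

**Proposition 3.** *Use the transforms of Theorem 4, and let $k\le J$ and $u\in L_1\cap L_2$. Then $m_T\le\exp(-c2^{J-k})$ on the support of $\varphi_k$, and*
$$\mathcal C(\Delta_k^2u)\lesssim\beta\,(k+1)^{d-1}2^{k(d+1)/4}\|u\|_{(k)} .$$

**Proposition 4.** *Let $d\ge3$. Every $f\in\mathcal E(L)$ is an $L_2$-convergent sum $\sum_{l\ge0}w_l$ of smooth compactly supported functions such that, with $r(k,l):=\max\{2l-k,\,2k-l\}$,*
$$\|\Delta_kw_l\|_2^2\lesssim2^{-r(k,l)},\qquad2^{k(d+1)/4}\|w_l\|_{(k)}\lesssim2^{(d-3)r(k,l)/4} .$$

## B. Proofs

### B.1 Proofs Related to Sections A.1 and 4.1

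**Proof of Lemma 1.** We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathbb S$, put $b_\delta=2\sqrt{(\log\mathbb S(2n)+\log(4/\delta))/n}$. Then each of
$$\mathrm P(A)-\mathrm D(A)\le b_\delta\sqrt{\mathrm P(A)},\qquad\mathrm D(A)-\mathrm P(A)\le b_\delta\sqrt{\mathrm D(A)}$$
holds uniformly over the class with probability at least $1-\delta$.

A box is an intersection of $2d$ half-spaces, so $\mathbb S(2n)\le(2n+1)^{2d(d+1)}$. Take $\delta=1/(2n)$, so that $b_\delta\le\beta$. Let $\mathcal G$ be the event that both inequalities hold for all boxes and that the sample lies in $\mathcal X$.

On $\mathcal G$ we have $|\sqrt{\mathrm P(A)}-\sqrt{\mathrm D(A)}|\le\beta$, and therefore
$$|\mathrm P(A)-\mathrm D(A)|\le\varepsilon_A\le\beta\big(\sqrt{\mathrm P(A)}+2\beta\big).$$
Let $y=y_A$, $z=\int_Ae_t$ and $u=y\mathbf 1\{|y|>2\varepsilon_A\}$. Then $|y-z|\le\varepsilon_A$, and $(z_A,u_A)=(z,u)/\sqrt{\mu(A)}$.

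If the cell is kept, then $|u-z|\le\varepsilon_A\le|z|$. If it is pruned, then $|u-z|=|z|\le3\varepsilon_A$. In both cases $|u-z|\le\min\{|z|,3\varepsilon_A\}$. This proves the first and third claims. If $\mu(A)\ge\beta^2$, then $\varepsilon_A\le3\beta\sqrt{M\mu(A)}$, which proves the second. ∎

**Proof of Lemma 2.** The inequality $|u_A-z_A|\le|z_A|$ says that $u_A^2\le2u_Az_A$. Since $\eta\le1/2$,
$$\|e_{t+1}\|_2^2=\|e_t\|_2^2-2\eta\sum_Au_Az_A+\eta^2\sum_Au_A^2\le\|e_t\|_2^2-\frac\eta2\|U_t\|_2^2 .\tag{3}$$
Hence $\eta\sum_t\|U_t\|_2^2\le2\|f\|_2^2$. Likewise, $0\le K_t\le I$ gives $\|g_{t+1}\|_2^2\le\|g_t\|_2^2-\eta\|K_tg_t\|_2^2$, so $\eta\sum_t\|K_tg_t\|_2^2\le\|g\|_2^2$.

We have $\delta_0=f-g$ and $\delta_{t+1}=\delta_t-\eta(U_t-K_tg_t)$. Given the data, $\delta_t$ is independent of $\pi_t$, so $\mathbb E_H\langle\delta_t,K_tg_t\rangle=\mathbb E_H\langle\delta_t,\Pi_tg_t\rangle$. With $Y_t:=-2\langle\delta_t,U_t-\Pi_tg_t\rangle$, this gives
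$$\mathbb E_H\|\delta_{t+1}\|_2^2\le\mathbb E_H\|\delta_t\|_2^2+\eta\,\mathbb E_HY_t+2\eta^2\big(\mathbb E_H\|U_t\|_2^2+\|K_tg_t\|_2^2\big).$$
Summed over $t$, the last term is at most $4\eta(\|f\|_2^2+\|g\|_2^2)$. It remains to show that $Y_t\le Z_t$.

Put $\theta_A=\langle g_t,\phi_A\rangle$ and $w_A=|u_A-z_A|\le\min\{|z_A|,\lambda\}$. The contribution of $A$ to $Y_t$ is
$$-2(z_A-\theta_A)(u_A-\theta_A)=w_A^2-(z_A-\theta_A)^2-(u_A-\theta_A)^2 .$$
Since $|z_A-\theta_A|\ge(w_A-|\theta_A|)_+$, this is at most
$$w_A^2-(w_A-|\theta_A|)_+^2\le\min\{2w_A|\theta_A|,\ w_A^2\}.$$
As $w_A=0$ for cells that miss $\mathcal X$, the first two bounds in (1) follow. For the third,
$$Y_t=-2\|\Pi_t\delta_t\|_2^2-2\langle\delta_t,U_t-\Pi_te_t\rangle\le2\|\delta_t\|_2\Big(\sum_Aw_A^2\Big)^{1/2}\le2\lambda\sqrt{N_t}\,\|\delta_t\|_2 .\qquad∎$$

**Proof of Theorem 1.** Inequality (3) uses only the first claim of Lemma 1, which holds for all boxes at once. This proves (i). Part (ii) follows from Lemma 2, the first bound in (1), and $\|e_T\|_2^2\le2\|\delta_T\|_2^2+2\|g_T\|_2^2$. ∎

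### B.2 Proof Related to Section A.2

If $\omega$ is uniform on the unit sphere and $\Psi_1,\dots,\Psi_d\ge0$ are nonincreasing on $[0,1]$, then
$$\mathbb E\prod_i\Psi_i(|\omega_i|)\lesssim\prod_i\int_0^1\Psi_i .\tag{4}$$
To see this, write $\omega=V/|V|$ with $V$ uniform in the unit ball. Then $|\omega_i|\ge|V_i|$, and $V$ has a bounded density on $[-1,1]^d$.

**Proof of Lemma 3.** We have $\kappa_j(\xi)=\mathbb E\,\bar\kappa(\sigma|\xi|)$, where
$$\bar\kappa(u):=\mathbb E\prod_i\operatorname{sinc}^2(h_iu\,\omega_i/2),\qquad\operatorname{sinc}x=\frac{\sin x}x .$$

*Lower bound.* Let $|\xi|\le2^{j+1}$. On the event that $h_i|\xi||\omega_i|\le2$ for all $i$, every argument of sinc lies in $[-2,2]$, so the product is bounded below. For cubes this event is certain. For parabolic cells it constrains only the coordinates $i<d$, and it contains a spherical cap of measure $\gtrsim(1+h_1|\xi|)^{-(d-1)}$. Thus $\kappa_j\gtrsim\rho_j$.

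*Derivatives of $\kappa_j$.* By (4) and $\operatorname{sinc}^2x\le\min\{1,x^{-2}\}$, we have $\bar\kappa(u)\lesssim\prod_i(1+h_iu)^{-1}$. If $p_\sigma$ is the density of $\sigma$, then
$$\kappa_j(\xi)=\int\bar\kappa(u)\,\frac{p_\sigma(u/|\xi|)}{|\xi|}\,du .$$
The weight is smooth for $\xi\ne0$, homogeneous of degree $-1$ in $(u,\xi)$, and supported in $|\xi|\le u\le2|\xi|$. Differentiating the weight gives, for $|\xi|\ge1$,
$$(1+|\xi|)^{|\alpha|}|\partial^\alpha\kappa_j(\xi)|\le C_\alpha\rho_j(\xi).\tag{5}$$
This also holds for $|\xi|\le1$. There $\rho_j\ge2^{-d}$, and $\kappa_j$ is the characteristic function of a random vector of length at most $2\sqrt d$.

*Derivatives of $m_t$.* Write $m_t=e^{-G}$ with $G=-\sum_{t'<t}\log(1-\eta\mathbb E\kappa_{j_{t'}})\ge\Gamma_t$. Since $\eta\le1/2$ and $\rho_j\le1$, the chain rule and (5) give $(1+|\xi|)^{|\alpha|}|\partial^\alpha G|\le C_\alpha\overline\Gamma_t$. Applying the chain rule to $e^{-G}$ completes the proof. ∎

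### B.3 Proofs Related to Sections A.3, 4.2 and 4.3

**Proof of Proposition 1.** Level $j$ has probability $\asymp2^{-aj}$, and $0<a<d$. On the support of $\varphi_k$ we therefore have
$$\overline\Gamma_t\lesssim\eta t\sum_j2^{-aj}\min\{1,2^{(j-k)d}\}\lesssim\eta t2^{-ak}.$$
By Lemma 3, level $k$ alone gives $\Gamma_t\gtrsim\eta t2^{-ak}$ there. This proves the bound on $m_t$. It also shows that $2^{k|\alpha|}|\partial^\alpha m_t|\lesssim E_t:=\exp(-c\eta t2^{-ak})$ for $|\alpha|\le d+2$.

Define $W_t$ by $\widehat{W_t}=m_t\varphi_k$. Integration by parts yields
$$|W_t(x)|\lesssim E_t\,2^{kd}(1+2^k|x|)^{-d-2}.$$
Hence $\|\chi*W_t\|_1\lesssim E_t$ for every cube. For a cube of level $j<k$ we have $\int W_t=0$ and $\|\chi(\cdot-y)-\chi\|_1\lesssim2^j|y|$, so
$$\|\chi*W_t\|_1\lesssim2^j\int|y|\,|W_t(y)|\,dy\lesssim2^{j-k}E_t .$$

The noiseless residual of $\Delta_kv$ is $W_t*v$. By (2) with $q=1$,
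$$\mathcal C_{t_0}(\Delta_kv)\lesssim\beta\|v\|_1\Big(\eta\sum_{t\ge t_0}E_t\Big)\sum_j2^{j(d/2-a)}\min\{1,2^{j-k}\}.$$
The bracket is $\lesssim2^{ak}E_{t_0}$. The last sum is $\lesssim2^{k(d/2-a)}$, because $0<a-d/2<1$. ∎

**Proof of Theorem 2.** For functions vanishing outside $\mathcal X$, we have $B^s_p(L)\subset B^s_{p'}(CL)$ whenever $1\le p'\le p$. This follows from Hölder's inequality and the description of Besov spaces by finite differences (Triebel, 1983, §2.5.12). We may thus assume $p\le2$, and $f_k:=\Delta_kf$ also satisfies $\|f_k\|_1\lesssim2^{-ks}$.

Let $k_*$ be the largest integer with $2^{k_*(2s+d)}\le\beta^{-2}$, so that $0\le k_*\le J$. Put
$$\varrho^2:=\beta^22^{k_*d}\asymp\beta^{4s/(2s+d)},\qquad\tau_k:=\beta2^{kd/2},\qquad t_0:=\lceil2^{ak_*}/\eta\rceil .$$

*Step 1: the comparison function.* Set
$$v_k=\begin{cases}f_k,&k\le k_*,\\ f_k\mathbf 1\{|f_k|>\tau_k\},&k_*<k\le J,\\ 0,&k>J,\end{cases}\qquad g=\sum_k\Delta_kv_k .$$
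The map $u\mapsto(\Delta_ku)_k$ is an isometry, so its adjoint is a contraction. Hence $\|g\|_2\le\|f\|_2$ and $\|f-g\|_2^2\le\sum_k\|f_k-v_k\|_2^2$.

For $k>J$ we have $\tau_k>1$ and $|f_k|\lesssim M$. Thus $|f_k-v_k|\lesssim\tau_k$ for all $k>k_*$, and
$$\sum_{k>k_*}\big(\|f_k-v_k\|_2^2+\tau_k\|v_k\|_1\big)\lesssim\sum_{k>k_*}\tau_k^{2-p}\|f_k\|_p^p\lesssim\beta^{2-p}\sum_{k>k_*}2^{k(d-p(s+d/2))}\lesssim\varrho^2 .\tag{6}$$
The series converges because $s>d(1/p-1/2)$.

*Step 2: the rounds $t\ge t_0$.* By Proposition 1 and (6),
$$\mathcal C_{t_0}(g)\lesssim\beta\sum_{k\le k_*}2^{k(d/2-s)}\exp\big(-c2^{a(k_*-k)}\big)+\varrho^2\lesssim\beta2^{k_*(d/2-s)}+\varrho^2\lesssim\varrho^2 .$$
The exponential factor dominates every power of $2^{k_*-k}$. This is why no upper limit on $s$ appears.

*Step 3: the rounds $t<t_0$.* Let $V=\max_{t\le T}\mathbb E_H\|\delta_t\|_2^2$, which is finite. At level $j$ we have $N_t\lesssim2^{jd}$. Use the second bound in (1) when $j\le k_*$ and the third when $j>k_*$. The level is independent of $\delta_t$, and $d/2<a<d$, so
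$$\mathbb E_HZ_t\lesssim\beta^22^{k_*(d-a)}+\beta2^{k_*(d/2-a)}\sqrt V .$$
Since $\eta t_0\le2\cdot2^{ak_*}$, we get $\eta\sum_{t<t_0}\mathbb E_HZ_t\lesssim\varrho^2+\varrho\sqrt V$.

*Step 4: conclusion.* As $\eta\le1/n\le\varrho^2$, Lemma 2 and Steps 1–3 give $V\lesssim\varrho^2+\varrho\sqrt V$. Hence $V\lesssim\varrho^2$.

Finally, $2^{aJ}\le n^{a/d}\le n^{3/4}$ and $\eta T\ge n$. Proposition 1 then gives $\|g_T\|_2\le\exp(-cn^{1/4})\|f\|_2\lesssim\varrho$. Since $e_T=\delta_T+g_T$, the theorem follows. ∎

**Proof of Proposition 2.** We have $\psi_\nu=2^{kd/2}\psi(2^k(\cdot-x_\nu))$, where $\psi$ ranges over finitely many functions with $\widehat\psi\in C_c^\infty$. On the support of $\widehat{\psi_\nu}$ we have $1+|\xi|\asymp2^k$ and $|\xi|\le2^{k+k_0}$, for an integer $k_0=k_0(d)$. If $k\ge1$, this support omits the origin.

Let $t$ be a round of level $j$. On that support, Lemma 3 gives
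$$\overline\Gamma_t\lesssim\gamma\big(1+(j-k)_+\big),\qquad\Gamma_t\ge c_0\gamma(j-k-k_0)_+ ,$$
with $c_0=c_0(d)>0$. Set $\gamma_0=\max\{1,d/(c_0q)\}$. The second bound also holds at $t=T$ with $j=J+1$, and $c_0\gamma\ge d$. This proves the claim on $m_T$.

Let $N=\lfloor d+d/q\rfloor+1$, so that $(N-d)q>d$ and $Nq\le2d+1$. Let $W$ be the noiseless residual of $\psi_\nu$ at round $t$. By Lemma 3 and integration by parts,
$$|W(x)|\lesssim B_j\,2^{kd/2}(1+2^k|x-x_\nu|)^{-N},\qquad B_j:=\gamma^N\big(1+(j-k)_+\big)^Ne^{-c_0\gamma(j-k-k_0)_+}.\tag{7}$$
In view of (2), we must bound $I_j:=2^{jd(1-q/2)}\int|\chi*W|^q$.

If $j\ge k$, the cube has diameter $\lesssim2^{-k}$, so $\chi*W$ also satisfies (7). Thus $I_j\lesssim B_j^q\,2^{(j-k)d}$.

If $j<k$, then $\int W=0$. The integrals of $W$ over $x+Q$ and over its complement then have the same absolute value, and we may use the set that does not contain $x_\nu$. With $\ell(x)=\operatorname{dist}(x_\nu,\partial(x+Q))$, this gives
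$$|\chi*W(x)|\lesssim B_j\,2^{jd}2^{-kd/2}\big(1+2^k\ell(x)\big)^{d-N}.$$
Since $\mu\{\ell\le u\}\lesssim u(2^{-j}+u)^{d-1}$ and $(N-d)q>d$, we have $\int(1+2^k\ell)^{(d-N)q}\lesssim2^{-k-j(d-1)}$. Therefore $I_j\lesssim B_j^q\,2^{(j-k)(1+dq/2)}$.

The learning rates within one level add up to at most $2\gamma$. Summing over $j$ and using $c_0q\gamma\ge d$,
$$\mathcal C(\theta\psi_\nu)\lesssim\gamma^{1+Nq}\beta^{2-q}|\theta|^q\Big(1+\sum_{i\ge0}(1+i)^{Nq}\,2^{id}e^{-d(i-k_0)_+}\Big).$$
The series converges, and $1+Nq\le2d+2$. ∎

**Proof of Theorem 3.** Let $\mathcal S=\{\nu:|\theta_\nu|>\beta\}$, a finite set, and let $g=\sum_{\nu\in\mathcal S}\theta_\nu\psi_\nu$. Then $\|f-g\|_2^2=\sum_{\nu\notin\mathcal S}\theta_\nu^2$. By subadditivity and Proposition 2,
$$\mathcal C(g)\lesssim\gamma^{2d+2}\beta^{2-q}\sum_{\nu\in\mathcal S}|\theta_\nu|^q .$$

At level $k$ we have $|\theta_\nu|\le M\|\psi_\nu\|_1\lesssim2^{-kd/2}$. The Fourier supports of the different levels have bounded overlap, so Proposition 2 gives
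$$\|g_T\|_2^2\lesssim2^{-Jd}\,\#\mathcal S\lesssim\beta^2\,\#\mathcal S\le\beta^{2-q}\sum_{\nu\in\mathcal S}|\theta_\nu|^q .$$
Since $\|f\|_2\ge1$, the sum in the theorem is at least $\beta^2\ge\eta$. The first claim now follows from Theorem 1(ii).

For the second claim, $|\theta_\nu|\le\sqrt M$ implies
$$\min\{\theta_\nu^2,\beta^{2-q}|\theta_\nu|^q\}\lesssim n^{q/2}(\log n)\min\{\theta_\nu^2,1/n\}.$$
Take $q=\min\{\epsilon,1\}$, and note that $\log n\ge\gamma_0$ for large $n$. ∎

### B.4 Proofs Related to Sections A.4 and 4.4

Put $\vartheta_k=4\cdot2^{-k/2}$. Let $W$ be a $(k,\omega)$-packet, and let $v$ be a unit vector with $\vartheta:=|v\cdot\omega|\ge\vartheta_k$. Then
$$W=(2^k\vartheta)^{-1}\partial_vW'\quad\text{for another }(k,\omega)\text{-packet }W' .\tag{8}$$
Indeed, $|v\cdot\xi|\asymp2^k\vartheta$ on the support of $\widehat W$, so $2^k\vartheta/(v\cdot\xi)$ is bounded there. Each derivative of this function along $\omega$ contributes a factor $\lesssim2^{-k}$. Each orthogonal derivative contributes a factor $\lesssim(2^k\vartheta)^{-1}\le2^{-k/2}$.

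We apply (8) only a bounded number of times, so the packet constants stay bounded. For $k\le3$ its hypothesis never holds, and the proofs use only $\|W\|_1\lesssim1$.

**Proof of Proposition 3.** Let $t$ be a round of level $j$. On the support of $\varphi_k$,
$$\overline\Gamma_t\lesssim\sum_{i\le j}2^{i(d-1)/2}\,2^{(i/2-k)(d-1)}\lesssim2^{(j-k)(d-1)} .$$
By Lemma 3, a completed level $i\ge k$ contributes to $\Gamma_t$ at least a constant times
$$2^{i(d-1)/2}(1+2^{k-i/2})^{-(d-1)}\gtrsim\min\{2^{i(d-1)/2},\,2^{(i-k)(d-1)}\}\ge2^{i-k},$$
where we used $d\ge3$. Taking $i=J$ proves the claim on $m_T$. Taking $i=j-1$ when $j>k$ shows, for all $j$, that
$$2^{k|\alpha|}|\partial^\alpha m_t|\le C_\alpha\exp(-c2^{j-k}).$$
So the noiseless residual of $\Delta_{k,\omega}^2u$ at round $t$ is $\exp(-c2^{j-k})\,W*\Delta_{k,\omega}u$, for a deterministic $(k,\omega)$-packet $W$.

We next bound $\mathbb E_H\|\chi*W\|_1$. The function $\chi$ is the convolution of the uniform probability measures on $d$ orthogonal segments, with directions $v_1,\dots,v_d$. For $i<d$, the derivative along $v_i$ of the $i$-th measure has total variation at most $2\cdot2^{j/2}$. Apply (8) in each direction $v_i$, $i<d$, for which $|v_i\cdot\omega|\ge\max\{\vartheta_k,2^{j/2-k}\}$. This gives
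$$\|\chi*W\|_1\lesssim\prod_{i<d}\Psi(|v_i\cdot\omega|),\qquad\Psi(\vartheta):=\begin{cases}1,&\vartheta<\vartheta_k,\\ \min\{1,\,2^{j/2-k}/\vartheta\},&\vartheta\ge\vartheta_k.\end{cases}$$
The vector $(v_i\cdot\omega)_{i\le d}$ is uniform on the sphere, and $\int_0^1\Psi\lesssim(k+1)2^{-k/2+(j-k)_+/2}$. By (4),
$$\mathbb E_H\|\chi*W\|_1\lesssim(k+1)^{d-1}\,2^{(d-1)((j-k)_+-k)/2}.$$

At level $j$, the learning rates add up to at most $2\cdot2^{j(d-1)/2}$, and $\mu(Q)^{-1/2}\le2^{j(d+1)/4}$. By (2) with $q=1$,
$$\mathcal C(\Delta_k^2u)\lesssim\beta(k+1)^{d-1}\|u\|_{(k)}\sum_j2^{j(d+1)/4}\,2^{(d-1)(j-k+(j-k)_+)/2}\exp(-c2^{j-k}).$$
The sum is $\lesssim2^{k(d+1)/4}$. ∎

**Proof of Proposition 4.** *Step 1: the decomposition.* Let $u^{(l)}$ be the convolution of $u$ with a fixed smooth, even, compactly supported probability density, rescaled to width $2^{-l/2}$. For $u\in\{f_1,f_2,\Phi\}$,
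$$\|u^{(l)}-u\|_\infty\lesssim2^{-l},\quad\|\nabla u^{(l)}-\nabla u\|_\infty\lesssim2^{-l/2},\quad\|\partial^\alpha u^{(l)}\|_\infty\le C_\alpha2^{l(|\alpha|-2)_+/2}.\tag{9}$$
Let $\Theta$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put
$$f^{[l]}=f_1^{(l)}+f_2^{(l)}\,\Theta(2^l\Phi^{(l)}),\qquad w_0=f^{[0]},\qquad w_l=f^{[l]}-f^{[l-1]} .$$
All these functions are supported in a fixed ball $\mathcal X'$. With $C$ large, let
$$\Sigma_l=\mathcal X'\cap\{|\Phi|\le C2^{-l}\},\qquad a_l=\mathbf 1_{\Sigma_l}+2^{-l}\mathbf 1_{\mathcal X'} .$$
On a ball of small fixed radius that meets $\{|\Phi|\le1/L\}$, the function $\Phi$ increases at rate at least $1/(2L)$ in some fixed direction. Integrating along that direction, and covering larger balls by such balls, gives
$$\int_{|y-x|\le u}a_l(y)\,dy\lesssim2^{-l}u^{d-1}\quad\text{for all }x\text{ and }u>0.\tag{10}$$
In particular $\|a_l\|_1\lesssim2^{-l}$. Since $|f-f^{[l]}|\lesssim a_l$, we have $f=\sum_lw_l$ in $L_2$.

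*Step 2: derivatives.* On a cube $Q'$ of side $\asymp2^{-l/2}$, let $\mathbf n$ be a unit vector parallel to $\nabla\Phi$ at the center, chosen arbitrarily if this gradient vanishes. We claim that on $Q'$, for every $N\ge0$ and every unit vector $v$,
$$|\partial_v^Nw_l|\le C_N2^{lN}a_l,\qquad\text{and}\qquad|\partial_v^Nw_l|\le C_N2^{lN/2}a_l\ \text{ if }v\perp\mathbf n .\tag{11}$$
For $l=0$ this is immediate. For $l\ge1$ and $N\ge1$, (9) gives $|\partial_v^N(2^l\Phi^{(l)})|\lesssim2^{lN}$. If $v\perp\mathbf n$, then $|\partial_v\Phi^{(l)}|\lesssim2^{-l/2}$ on $Q'$, and the bound improves to $2^{lN/2}$. The same holds for $\Phi^{(l-1)}$. The chain rule now proves (11) on $\Sigma_l$.

On $\mathcal X'\setminus\Sigma_l$, both smoothed steps are locally equal to the same constant $\mathbf 1\{\Phi>0\}$. There $w_l$ is a combination of the differences $f_i^{(l)}-f_i^{(l-1)}$, whose derivatives of order $N$ are $\lesssim2^{-l}2^{lN/2}$ by (9). This proves (11).

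*Step 3: the $L_2$ bound.* If $k\le l$, then $\|\Delta_kw_l\|_1\lesssim2^{-l}$. Also $\|\Delta_kw_l\|_\infty\lesssim2^{k-l}$, by (10) and the rapid decay of the kernel of $\Delta_k$. Hence $\|\Delta_kw_l\|_2^2\lesssim2^{k-2l}$.

If $k>l$, then $\|\Delta_kw_l\|_2^2\lesssim2^{-2k}\|\nabla w_l\|_2^2\lesssim2^{l-2k}$.

*Step 4: the directional bound.* Use a smooth partition of unity at scale $2^{-l/2}$ to write $w_l=\sum_{Q'}w_{Q'}$, where the cubes $Q'$ have bounded overlap. Each piece satisfies (11). The numbers $a_{Q'}:=\int_{Q'}a_l$ add up to $\lesssim2^{-l}$.

Fix $Q'$. For $\omega\in\Omega_k$, let $\vartheta$ be the length of the projection of $\omega$ on $\mathbf n^\perp$. We always have $\|\Delta_{k,\omega}w_{Q'}\|_1\lesssim a_{Q'}$. If $\vartheta\ge\vartheta_k$, apply (8) $d+1$ times in the direction of that projection. With (11) this gives
$$\|\Delta_{k,\omega}w_{Q'}\|_1\lesssim a_{Q'}\,(2^{l/2-k}/\vartheta)^{d+1}.$$
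For $u\ge2^{-k/2}$, at most $C(2^{k/2}u)^{d-1}$ directions in $\Omega_k$ have $\vartheta\le u$.

If $k\le l$, then $2^{l/2-k}\ge2^{-k/2}$. Summing over dyadic ranges of $\vartheta$ and then over $Q'$ gives $\|w_l\|_{(k)}\lesssim2^{-l}2^{(l-k)(d-1)/2}$. Multiplied by $2^{k(d+1)/4}$, the right side equals $2^{(d-3)(2l-k)/4}$.

If $k>l$, the directions with $\vartheta\ge\vartheta_k$ contribute $\lesssim a_{Q'}2^{-(k-l)(d+1)/2}$ in total. Each of the $O(1)$ other directions contributes $\lesssim a_{Q'}2^{-(k-l)(d+1)}$. For $k\ge4$ this follows from (8) with $v=\omega$ and the first bound in (11), and for $k\le3$ it is trivial. Thus
$$2^{k(d+1)/4}\|w_l\|_{(k)}\lesssim2^{l(d-3)/4}\le2^{(d-3)(2k-l)/4}.\qquad∎$$

**Proof of Theorem 4.** *Upper bound.* Here $2^{-J(d+1)/4}\asymp\beta$ and $J+1\asymp\log n$. We have $r(k,l)\ge\max\{k,l\}$ and $r(k,l)\ge k+|k-l|$. At most $2(r+1)$ pairs $(k,l)$ have $r(k,l)=r$.

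By Proposition 4, $f=\sum_{k,l}\Delta_k^2w_l$, with absolute convergence in $L_2$. Let $g$ be the sum over the pairs with $r(k,l)\le J$. Then $\|g\|_2\lesssim1$, and Propositions 3 and 4 give
$$\|f-g\|_2\lesssim\sum_{r>J}(r+1)2^{-r/2}\lesssim(J+1)2^{-J/2},$$
$$\|g_T\|_2\lesssim\sum_{k\le J}\exp(-c2^{J-k})\,2^{-k/2}\lesssim2^{-J/2},$$
$$\mathcal C(g)\lesssim\beta(J+1)^{d+1}2^{J(d-3)/4}\asymp(J+1)^{d+1}2^{-J}.$$
Since $2^{-J}\asymp(\log n/n)^{2/(d+1)}$, Theorem 1(ii) gives the claim.

*Lower bound.* We use the standard boundary perturbation (Korostelev & Tsybakov, 1993). Write $x=(x',x_d)$ and take $\Phi(x)=\tanh(x_d-\frac12-\zeta(x'))$. Let $f_1=f_2\ge0$ be smooth, supported in $\mathcal X$, and equal to a positive constant on $[\frac14,\frac34]^d$. Normalize them so that $f$ is a density when $\zeta=0$.

Fix a nonzero smooth compactly supported function $\zeta_0$ with integral zero. Let $\zeta$ be a sum of $\asymp m^{d-1}$ terms $\pm m^{-2}\zeta_0(m(x'-z))$, with disjoint supports in $[\frac14,\frac34]^{d-1}$. For large $L$ and $m$, every choice of signs gives a density in $\mathcal E(L)$.

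Changing one sign moves $f$ by $\asymp m^{-(d+1)}$ in both squared $L_2$ distance and squared Hellinger distance. With $m\asymp n^{1/(d+1)}$, Assouad's lemma (Tsybakov, 2009, §2.7.2) bounds the minimax risk below by a constant times $m^{d-1}m^{-(d+1)}\asymp n^{-2/(d+1)}$. ∎

### B.5 Proof Related to Section 4.5

**Proof of Theorem 5.** Constants here depend only on $f$ and, in the second case, on $\Lambda$. Let $A_\pi(y)$ be the cell containing $y$, and let
$$K(x,y)=\int\frac{\mathbf 1\{x\in A_\pi(y)\}}{\mu(A_\pi(y))}\,\mathrm Q(d\pi).$$
This kernel is symmetric and nonnegative, and integrates to one in each variable. Moreover $\bar f=\frac1n\sum_iK(\cdot,x_i)$. Since $\|Kf\|_2\le\|f\|_2$, the risk is at least each of
$$\|f-Kf\|_2^2\qquad\text{and}\qquad\frac1n\Big(\iint K(x,y)^2f(y)\,dx\,dy-\|f\|_2^2\Big).\tag{12}$$

The function $f$ is not constant, so $\nabla f\ne0$ at some point, and $f$ is positive there. Choose a ball $B$, a unit vector $v$ and $c_1>0$ such that $f\ge2c_1$ and $\partial_vf\ge c_1$ on $B$.

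Let $\delta>0$ be small, and suppose that $\|f-Kf\|_2\le\delta$. Then
$$\iint K(x,y)\big(f(x)-f(y)\big)^2dx\,dy=2\langle f,f-Kf\rangle\le2\|f\|_2\,\delta .$$
Put $u=2(\|f\|_2\,\delta/\mu(B))^{1/2}$ and $G=\{(x,y):x\in B,\ |f(x)-f(y)|\le u\}$. By Markov's inequality, $\iint_GK\ge\mu(B)/2$.

For small $\delta$ we have $u\le c_1$. Then $f(y)\ge c_1$, and hence $y\in\mathcal X$, for all $(x,y)\in G$. Each section $G_y=\{x:(x,y)\in G\}$ meets every line parallel to $v$ in a set of length at most $2u/c_1$. So $G$ has measure $\lesssim u$, and the Cauchy–Schwarz inequality gives
$$\iint K^2f\gtrsim1/u\asymp\delta^{-1/2}.$$
By (12), whether or not $\|f-Kf\|_2\le\delta$, the risk is $\gtrsim\min\{\delta^2,\delta^{-1/2}/n\}$. Taking $\delta=n^{-2/5}$ proves the first claim.

For the second claim, note that $\mu(G_y\cap A)\lesssim u\operatorname{diam}(A)^{d-1}$ for every cell $A$. In the identity
$$\iint_GK=\int_{\mathcal X}\int\frac{\mu(G_y\cap A_\pi(y))}{\mu(A_\pi(y))}\,\mathrm Q(d\pi)\,dy ,$$
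the cells of diameter greater than $C_1u$ therefore contribute at most $C\Lambda/C_1$. Choose $C_1$ so that this is at most $\mu(B)/4$.

The set $G'=G\cap\{|x-y|\le C_1u\}$ then satisfies $\iint_{G'}K\ge\mu(B)/4$, and it has measure $\lesssim u^d$. The Cauchy–Schwarz inequality now gives $\iint K^2f\gtrsim\delta^{-d/2}$. By (12), the risk is $\gtrsim\min\{\delta^2,\delta^{-d/2}/n\}$. Taking $\delta=n^{-2/(4+d)}$ completes the proof. ∎
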